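\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{The Faulty GPS Problem with Memory:\\ Finite-State and Marking Searchers on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A searcher on a tree is guided home by fixed pointers, each correct with probability $p$. Alpern found the best probability with which a memoryless searcher should trust them. We show that on the infinite regular tree of degree $n\geq3$, with the arcs at each node numbered at random, his rule remains essentially optimal among all randomized searchers with finite memory. If $p<p_n=(\sqrt2+\sqrt{(n-1)(n-2)})^2/n^2$, every such searcher has a positive probability of never reaching a sufficiently distant home. If $p\geq p_n$, Alpern's rule gets home almost surely, and for all arc lengths a finite memory gains at most a constant factor and a bounded look-ahead, both depending on the searcher. On finite trees with unit arcs and degrees at most $n$, it follows that a finite memory can guarantee expected time linear in the distance exactly when $p>p_n$. In contrast, a searcher with no memory who leaves one mark at each node has such a guarantee whenever any searcher does.
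\end{abstract}

\section{Introduction}

A driver is looking for a home node $H$ in a road network. At each junction her Satnav points along one road, which is the right one with probability $p$. A wrong pointer stays wrong however often she returns, so she must sometimes disobey. In the Faulty GPS Problem of Alpern (2023) she obeys with a \textit{trust probability}, which may depend on the degree of the node. His solution for trees (Theorem 5 of the arXiv version, built on his Star and Bridge Theorems) is that the best trust at a node of degree $k$ is
\begin{equation}
\bar q_k=\frac{\sqrt p}{\sqrt p+\sqrt{(k-1)(1-p)}},\label{qbar}
\end{equation}
whatever the arc lengths and the starting node. That theorem compares $\bar q_k$ only with other trust probabilities. Alpern leaves open what can be done by a driver who remembers something, such as the road she came in on, or who can mark the junctions.

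Here we compare (\ref{qbar}) with every randomized strategy that has finitely many memory states. Such a strategy can avoid backtracking, count recent disagreements with the Satnav, or inspect all pointers within a fixed radius before each decision. After setting up the model in Section 2, we give two examples in Section 3 and treat memoryless rules in Section 4. Section 5 develops the method. The main results concern the infinite regular tree of degree $n\geq3$. Section 6 shows that if Alpern's rule is not certain to get home from every start, then no finite-memory searcher is. Section 7 shows that every finite-memory searcher $A$ who is certain to get home satisfies
\[
T_A(I,H)\geq c\,T_{\bar A}(I,H')
\]
for all arc lengths. Here $T$ is expected time, $\bar A$ is Alpern's rule, $H'$ lies $K$ arcs short of $H$ on the path from the start $I$, and $c>0$ and $K$ depend only on $A,n,p$. This gives the exact reliability that finite memory needs for linear worst-case time on finite trees. Section 8 extends Alpern's theorem to searchers who mark the arc by which they first enter a node, and finds their exact threshold. Section 9 concludes.

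Permanently faulty pointers were introduced by Fonio et al (2016) in a study of ant trails. Apart from Alpern's paper, the closest work is that of Boczkowski, Feige, Korman and Rodeh (2021). For trees of maximum degree $n$ they showed that the critical error rate for linear expected time is of order $1/\sqrt n$ with unlimited memory, and of order $1/n$ for trust rules. Their lower bound of order $1/n$ does not cover searchers with memory. We show that for finite memory of any size the critical error rate is exactly $1-p_n\sim(3-2\sqrt2)/n$, while one mark per node closes the whole gap. Other work on unreliable pointers has concerned games: Alpern and Lidbetter (2025) study search for a hider on a binary tree, and Alpern and Broom (2026) study competing searchers on a star.

A trust rule on a tree is a reversible random walk in a random environment, and recurrence criteria for these go back to Lyons and Pemantle (1992). A searcher with memory need not be reversible or irreducible, and we have no formula for her travel time. We use instead the fact that she cannot tell a stretch of road from its mirror image. Several of the tools are borrowed. Describing a region by the states in which an automaton can enter and leave it is the device of Shepherdson (1959). Building a flow by second moments is a method of Lyons; see Lyons and Peres (2016, Chapter 5). Thresholds that balance the overlap of two measures against the growth of a tree also occur in sequential decoding (Ar\i kan, 1996) and in ergodic theory (Arano, Isono and Marrakchi, 2019; Berendschot, 2022).

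\section{The Satnav Problem with Memory}

Let $Q$ be a tree with arc lengths $\lambda(e)>0$, a start $I$ and a home $H\neq I$. Distances are always counted in arcs. We write $Q_n$ for the infinite tree with all degrees equal to $n$. Throughout, $n\geq3$ and $0<p<1$.

Every node other than $H$ of degree $k\geq2$ has a pointer. If $j$ is the arc leading home, the pointer is along arc $d$ with probability
\[
P_j(d)=p\quad(d=j),\qquad P_j(d)=\frac{1-p}{k-1}\quad(d\neq j).
\]
So that a searcher can refer to the arcs at a node, these carry numbers $1,\dots,k$, called \textit{ports}. The numbering at each node is uniformly random, and so says nothing about $H$. All these choices are independent and are made once. Together they form the \textit{environment} $\omega$. A searcher sees the ports and pointer of a node only when she is there, recognizes $H$ on arrival, and does not observe lengths.

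A \textit{finite-memory searcher} $A$ has a finite set $S$ of states, one of them initial. At a node she reads her state, the degree, the port of the pointer and the port by which she has just arrived (none at the first step). These determine a probability distribution, from which she draws an exit port and a new state. The distributions are arbitrary and may be designed for the given $p$ and $n$.

Let $N_A(I,H;f)$ be the expected number of traversals of the arc $f$, averaged over the environment and her own choices. Her expected time is
\begin{equation}
T_A(I,H)=\sum_f\lambda(f)N_A(I,H;f)\label{time}
\end{equation}
if she reaches $H$ almost surely, and is infinite otherwise. She is \textit{sure} if on $Q_n$ she reaches $H$ almost surely for all $I$ and $H$. Her \textit{guarantee} $V_A(D)$ is the supremum of $T_A(I,H)$ over finite trees with unit arcs and degrees at most $n$, and over $I,H$ at distance $D$.

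The trust (\ref{qbar}) amounts to taking arc $j$ with probability proportional to $\sqrt{P_j(d)}$ when the pointer is $d$. We call this the \textit{square root rule} $\bar A$. Its performance is governed by the Bhattacharyya coefficient of two pointer distributions $P_j,P_{j'}$ with $j\neq j'$,
\[
B_k=\sum_d\sqrt{P_j(d)P_{j'}(d)}=2\sqrt{\frac{p(1-p)}{k-1}}+\frac{(k-2)(1-p)}{k-1}\leq1 .
\]
Note that $(k-1)B_k$ increases with $k$. We put $B=B_n$ and
\[
\kappa=(n-1)B=\left(\sqrt p+\sqrt{(n-1)(1-p)}\right)^2-1 .
\]
Solving a quadratic in $\sqrt p$ shows that $\kappa$ is greater than, equal to or less than $1$ according as $p$ is less than, equal to or greater than
\[
p_n=\frac{\left(\sqrt2+\sqrt{(n-1)(n-2)}\right)^2}{n^2}.
\]

\section{Examples}

Two examples show what form a comparison with the square root rule has to take.

\subsection{A line}

Let $I$ and $H$ be the ends of a line of $D$ unit arcs, and let $p=1/2$. The square root rule is a simple random walk and takes expected time $D^2$. A searcher who never turns back takes time $D$. So there is no constant-factor comparison valid on each finite tree separately. For this reason we work on $Q_n$ and treat finite trees through the guarantee $V_A$.

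\subsection{Looking ahead}

Fix $K\geq2$. Before each step of the square root rule on $Q_n$, let the searcher tour all nodes within distance $K$ and come back. She needs only a stack of $K$ ports, which is a finite memory. She finds $H$ as soon as one of these tours is centered within distance $K$ of it, so she never goes deep into a side branch at the last node before $H$. Lengthening an arc deep in such a branch makes $T_{\bar A}(I,H)$ as large as we like and does not affect her. A comparison valid for all lengths must therefore leave out the last few nodes of the path.

\section{Searchers Without Memory}

We first rewrite Alpern's recursion for trees in terms of traversals of arcs. For $v\neq H$ let $h(v)$ be the arc at $v$ leading home. Let $\chi(f)$ be $1$ if $f$ is on the path from $I$ to $H$, and $0$ otherwise. Arcs that are separated from $I$ by $H$ are never used, and we ignore them.

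\begin{lemma}\label{count}
Suppose a searcher leaves each node $v$ along arc $j$ with a probability $w_v(j)>0$ that is the same at every visit and depends on $\omega$ only through the ports and pointer at $v$. Suppose she reaches $H$ almost surely. Let $x(f)$ be the expected number of homeward traversals of $f$. Then $N(I,H;f)=2x(f)-\chi(f)$, the last arc of the path has $x=1$, and for every arc $j\neq h(v)$ at $v$,
\begin{equation}
x(j)=\chi(j)+m_v(j)\,x(h(v)),\qquad m_v(j)=E\left[\frac{w_v(j)}{w_v(h(v))}\right].\label{rec}
\end{equation}
\end{lemma}

\begin{proof}
Homeward traversals of $f$ exceed outward ones by $\chi(f)$. For fixed $\omega$, the expected numbers of departures from $v$ along its arcs are proportional to $w_v$. This gives (\ref{rec}) for fixed $\omega$, with the ratio in place of its mean. By induction from $H$, the value of $x(h(v))$ for fixed $\omega$ depends only on the nodes strictly between $v$ and $H$. It is therefore independent of $w_v$, and we may take expectations.
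\end{proof}

For the square root rule, $m_v(j)=B_k$ at a node of degree $k$. An arc $f$ off the path is \textit{attached} at the nearest node $z$ of the path, and has \textit{level} $j$ if it is the $j$th arc on the way out from $z$. Arcs on the path have level $0$.

\begin{lemma}\label{root}
If $\kappa\leq1$, then $\bar A$ is sure, and on $Q_n$ an arc $f$ of level $j$ has $N_{\bar A}(I,H;f)\leq4B^j$. If $\kappa<1$, then $V_{\bar A}(D)\leq D(1+\kappa)/(1-\kappa)$.
\end{lemma}

\begin{proof}
For fixed $\omega$, the searcher performs the random walk on an electrical network. The last arc of the path has conductance $1$, and the conductances at $v$ are proportional to $w_v$. Let $W_r$ be the total conductance of the $r$th layer of arcs from $H$. On $Q_n$ the conditional mean of $W_{r+1}$, given the first $r$ layers, is $\kappa W_r$. So $W_r$ is a nonnegative supermartingale, and is almost surely bounded. The layers are disjoint cutsets with $\sum1/W_r=\infty$, which implies recurrence by the Nash-Williams criterion (Lyons and Peres, 2016, Chapter 2). Thus $\bar A$ is sure.

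As $B\leq1/2$, (\ref{rec}) gives $x\leq2$ on the path and $x\leq2B^j$ at level $j$. On a finite tree, summing (\ref{rec}) shows that $X=\sum_fx(f)$ satisfies $X\leq D+\kappa X$, and with unit arcs the expected time is $2X-D$.
\end{proof}

\section{Gates and Blocks}

In this section $A$ is a fixed sure finite-memory searcher on $Q_n$. Constants are positive and depend only on $A,n,p$. Let $\varepsilon$ be the least positive probability in her rule at degree $n$.

Put a pointer at every node and let her run forever. A \textit{move} is a directed arc together with the state she carries along it. For fixed $\omega$ her moves form a Markov chain, with transition matrix $\Pi$. The words ``can'' and ``leads to'' refer to events of positive probability for fixed $\omega$.

For an arc $e$, let $\mu_e$ be the law of $\omega$ when the correct direction is everywhere toward the midpoint of $e$. Two such laws differ at finitely many nodes and have the same null sets. If $e$ is on the path from $I$ to $H$, the actual search agrees with the run under $\mu_e$ until $e$ is crossed. Since $A$ is sure, almost every $\omega$ is \textit{typical}, meaning that from every start she almost surely crosses every arc. Both sides of an arc are infinite, so she then crosses it infinitely often in each direction.

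A move is \textit{live} if it can occur from some start. A \textit{class} is a recurrent communicating class of live moves. In a typical environment each class contains moves along every directed arc.

\subsection{Gates}

Consider the branch of $Q_n$ ahead of a directed arc. Its environment determines two finite sets:
\begin{itemize}
\item the set $U$ of pairs $(s,t)$ such that, entering the branch in state $s$, she can next leave it in state $t$;
\item the set $S_1$ of states in which she can first leave the branch, having started at one of its nodes.
\end{itemize}
Fix an environment of the branch that maximizes $|U|+|S_1|$, and from now on let $U,S_1$ be its sets. Choose $\ell$ so that every element of them is witnessed by a walk of at most $\ell$ steps. These walks use only the first $\ell$ layers of nodes of the branch. A directed arc is \textit{capped} if the first $\ell$ layers ahead of it, its \textit{cap}, carry an isomorphic copy of this environment.

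A capped branch contains all the witnesses. By maximality, its two sets are exactly $U$ and $S_1$, \textit{whatever lies beyond the cap}. A \textit{gate} is an arc that is capped in both directions. The \textit{type} of a class at a directed gate is the set of states that it carries along the gate in that direction.

\begin{lemma}[Gate Lemma]\label{gate}
There are a family $\mathcal T$ of disjoint nonempty subsets of $S$ and an involution $\tau$ of $\mathcal T$ such that the following hold at every gate of every typical environment.
\begin{enumerate}
\item For each direction, taking types is a bijection from the classes to $\mathcal T$. Reversing the direction changes type $C$ to $\tau C$.
\item A crossing in state $s\in S_1$ leads to the class of type $C(s)$ in that direction, for some $C(s)\in\mathcal T$ depending only on $s$.
\item If one move on the gate leads to another, it does so by a walk of at most $2|S|\ell$ steps inside the two caps.
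\end{enumerate}
\end{lemma}

\begin{proof}
Identify the moves on the gate with $\{+,-\}\times S$. Successive crossings follow the directed graph with edges $(\pm,s)\rightarrow(\mp,t)$ for $(s,t)\in U$. The live moves are those reachable from $\{+,-\}\times S_1$. This description is the same at all gates and is symmetric in the two signs.

In a typical environment, successive live crossings form a finite Markov chain. Its closed communicating classes are the restrictions to the gate of the classes defined above. Each has the form $(\{+\}\times C)\cup(\{-\}\times C')$ with $C,C'$ nonempty. Let $\mathcal T$ consist of these sets $C$, and put $\tau C=C'$. Symmetry gives part 1. Part 2 holds because every state of a finite chain leads to a closed class. For part 3, take a shortest path in the graph and replace each edge by its witness.
\end{proof}

Put $\delta=\varepsilon^{2|S|\ell}/(2|S|)$. Each walk in part 3 then has probability at least $2|S|\delta$.

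\subsection{Blocks}

For distinct arcs $e,f$, the \textit{block} $[e,f]$ is the component of $Q_n-\{e,f\}$ lying between them. Its \textit{length} $r$ is the number of nodes on the path joining them. At such a node, let $j$ and $j'$ be the arcs toward $e$ and toward $f$. Define a law $\nu$ on environments of the block by giving each of these $r$ pointers the distribution $\sqrt{P_jP_{j'}}/B$, and leaving everything else as under $\mu_e$. Then on the block
\begin{equation}
\frac{d\mu_e}{d\nu}=B^r\exp(\Lambda),\qquad\frac{d\mu_f}{d\nu}=B^r\exp(-\Lambda),\label{density}
\end{equation}
where $\Lambda$ is the sum of $\frac12\log(P_j(d)/P_{j'}(d))$ over the $r$ pointers. Under $\nu$ the summands are independent, identically distributed, bounded and symmetric. A \textit{reflection}, that is, an automorphism exchanging $e$ and $f$, preserves $\nu$ and changes the sign of $\Lambda$.

The block is \textit{capped} if $r\geq2\ell$ and both $e$ and $f$, directed inward, are capped. The two caps are disjoint and lie in the block, so this has a $\nu$-probability $c_0>0$ that is the same for all $r\geq2\ell$.

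Suppose also that $e,f$ are gates of a typical environment. Define a permutation $\gamma_{ef}$ of $\mathcal T$ by sending the inward type of each class at $e$ to its inward type at $f$. Clearly $\gamma_{fe}=\gamma_{ef}^{-1}$. Every class is closed and crosses the block. Hence $\gamma_{ef}C=C'$ exactly when the searcher, entering at $e$ in some state of $C$, can next leave the block at $f$ in a state of $\tau C'$. So $\gamma_{ef}$ depends only on the environment in the block. The two outer caps are independent of the block and have positive probability, so this defines $\gamma_{ef}$ for almost every capped block.

A capped block is \textit{balanced} if $\gamma_{ef}$ is the identity. This property is preserved by reflection.

\begin{lemma}\label{balance}
There are constants $r_0$ and $c_1$ such that a block of any of the lengths $r_0,r_0+2,r_0+4,\dots$ is balanced with $\nu$-probability at least $c_1$.
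\end{lemma}

\begin{proof}
Since $n\geq3$, we can choose $|\mathcal T|!+1$ directed arcs, each pointing toward all the others, with every block between two of them of length at least $2\ell$. With positive probability all are gates. Each then gives a bijection from the classes to $\mathcal T$, and two of these bijections coincide. So for some length $r_1$ a block is balanced with $\nu$-probability $c'>0$.

Now let $[e,f]$ have length $r_1+2i$ with $i\geq2\ell$. Cut it into blocks $[e,g],[g,g'],[g',f]$ of lengths $i,r_1,i$. Under $\nu$ these are independent, and the outer two have mirror image laws. By the Cauchy--Schwarz inequality, the outer two are capped with $\gamma_{eg}=\gamma_{fg'}$ with probability at least $c_0^2/|\mathcal T|!$. If the middle one is also balanced, then $g,g'$ are gates, and following a class from $e$ to $f$ gives
\[
\gamma_{ef}=\gamma_{g'f}\,\tau\,\gamma_{gg'}\,\tau\,\gamma_{eg}=\gamma_{fg'}^{-1}\gamma_{eg}=\mathrm{id}.
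\]
Take $r_0=r_1+4\ell$ and $c_1=c'c_0^2/|\mathcal T|!$.
\end{proof}

For a balanced block and $C\in\mathcal T$, let $a_C(e,f)$ be the maximum over $s\in C$ of the probability that the searcher, entering at $e$ in state $s$, next leaves the block at $f$. This is almost surely positive, since every class crosses the block. Put
\[
R_C=a_C(e,f)/a_C(f,e).
\]
If home lies beyond $e$, she would like $R_C$ to be small. The next lemma limits how small it can be.

\begin{lemma}[Reflection Lemma]\label{reflect}
There is a constant $c_2$ such that, for every $C\in\mathcal T$ and every block $[e,f]$ of length $r\in\{r_0,r_0+2,\dots\}$,
\begin{align}
E_{\mu_e}[R_C;\ \text{balanced}]&\geq c_1B^r,\label{mean}\\
\mu_e(\text{balanced},\ R_C\geq1)&\geq\tfrac14c_1B^r\exp(-c_2\sqrt r).\label{prob}
\end{align}
\end{lemma}

\begin{proof}
Reflection preserves $\nu$ and balance, and sends $Y=R_C\exp(\Lambda)$ to $1/Y$. By (\ref{density}), the left side of (\ref{mean}) is
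\[
B^rE_\nu[Y;\ \text{balanced}]=B^rE_\nu\left[\tfrac12(Y+1/Y);\ \text{balanced}\right]\geq c_1B^r .
\]
By Chebyshev's inequality we can choose $c_2$ with $\nu(|\Lambda|>c_2\sqrt r)\leq c_1/2$ for all $r$. The event that the block is balanced and $|\Lambda|\leq c_2\sqrt r$ is invariant under reflection and has $\nu$-probability at least $c_1/2$. On at least half of it $R_C\geq1$. Now (\ref{density}) gives (\ref{prob}).
\end{proof}

Each class is irreducible and recurrent, so it has a positive invariant measure $\pi$, possibly of infinite total mass. Let $\Phi(e)$ be the $\pi$-mass of its moves on the arc $e$.

\begin{lemma}\label{flux}
In a typical environment, every move $u$ of the class on a gate $e$ has $\pi(u)\geq\delta\Phi(e)$. If $e,f$ are gates, $[e,f]$ is balanced, and the class has inward type $C$ at $e$, then $\Phi(f)\geq\delta R_C\Phi(e)$.
\end{lemma}

\begin{proof}
Some move on $e$ has mass at least $\Phi(e)/(2|S|)$, and it leads to $u$ by a walk of probability at least $2|S|\delta$. Invariance gives the first claim.

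Next watch the chain only on $e$ and $f$. The restriction of $\pi$ is invariant for this finite chain, so the mass passing in one step from $e$ to $f$ equals the mass passing from $f$ to $e$. The former is at least $\delta\Phi(e)a_C(e,f)$. The latter is at most $\Phi(f)a_C(f,e)$, because the inward type at $f$ is also $C$.
\end{proof}

\section{Getting Home at All}

With unlimited memory, breadth-first search finds $H$ on $Q_n$ without looking at a pointer. With finite memory the pointers are indispensable, and they must be as reliable as the square root rule needs them to be.

\begin{theorem}\label{sure}
Let $n\geq3$ and $0<p<1$. A sure finite-memory searcher on $Q_n$ exists if and only if $p\geq p_n$, and in that case the square root rule is one. If $p<p_n$, every finite-memory searcher fails to reach $H$ with positive probability whenever $H$ is sufficiently far from $I$.
\end{theorem}

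\begin{proof}
Lemma \ref{root} covers $p\geq p_n$. A searcher who can fail at one distance can fail at all larger distances, since she must pass the intermediate nodes of the path. So it suffices to derive a contradiction from the assumption that $A$ is sure and $\kappa>1$. We construct a flow which shows that one of her classes is transient.

\medskip\noindent\textit{Open blocks.} Put $b=(n-1)^r$ and $\eta=\frac18c_1B^r\exp(-c_2\sqrt r)$. As $\kappa>1$, we can fix $r\in\{r_0,r_0+2,\dots\}$ with
\begin{equation}
b\eta\delta>1.\label{super}
\end{equation}
Call a block $[e,f]$ of length $r$ \textit{$C$-open} if it is balanced, $R_C\geq1$, and it can be crossed in at most $L$ steps after entering at $e$ in some state of $C$. By (\ref{prob}) we can fix $L$ so that this has $\mu_e$-probability at least $\eta$ for every $C$.

Fix a directed arc $o$ and a type $C$, and work under $\mu_o$. Generation $0$ consists of $o$. Generation $i\geq1$ consists of the $b^i$ arcs $f$ ahead of $o$ for which $[o,f]$ has length $ir$. We write $|f|=i$, and $f^-$ for the ancestor of $f$ in generation $i-1$. Call $f$ \textit{open} if $[f^-,f]$ is $\tau^{i-1}C$-open. This has a probability $\eta_i\geq\eta$ depending only on $i$. Call $f$ \textit{connected} if it and all its ancestors other than $o$ are open. Blocks along a line of descent are disjoint, so this has probability $\zeta_i=\eta_1\cdots\eta_i$, where $\zeta_0=1$.

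Take two arcs of generation $t$ whose last common ancestor is in generation $j<t$. Disregard the two blocks leading from that ancestor to generation $j+1$. The remaining blocks on the two lines of descent are disjoint. Hence both arcs are connected with probability at most
\begin{equation}
\zeta_j(\zeta_t/\zeta_{j+1})^2\leq\eta^{-2}\zeta_t^2/\zeta_j.\label{pair}
\end{equation}
The right side is also a valid bound for $j=t$.

\medskip\noindent\textit{A flow.} For $|f|\leq t$, let $\theta_t(f)$ be the number of connected arcs of generation $t$ equal to or descended from $f$, divided by $b^t\zeta_t$. Then $E\theta_t(o)=1$. At most $b^{2t-j}$ ordered pairs have their last common ancestor in generation $j$, so (\ref{pair}) gives
\[
E\sum_{|f|=i}\theta_t(f)^2\leq\eta^{-2}\sum_{j\geq i}(b\eta)^{-j}.
\]
By (\ref{super}), the mean of $F_t=\sum_{|f|\leq t}\delta^{-|f|}\theta_t(f)^2$ is bounded in $t$. In particular so is $E\theta_t(o)^2$. By the Paley--Zygmund and Markov inequalities there is a constant $c_3$ such that the events $\{\theta_t(o)\geq1/2,\ F_t\leq c_3\}$ have probabilities bounded away from zero. With positive probability infinitely many of them occur. A subsequential limit then gives a function $\theta\geq0$, supported on connected arcs, with
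\begin{equation}
\theta(o)\geq\tfrac12,\qquad\theta(e)=\sum_{f:f^-=e}\theta(f),\qquad\sum_f\delta^{-|f|}\theta(f)^2\leq c_3.\label{flow}
\end{equation}
Independently of this, $o$ is capped in the backward direction with positive probability. Fix a typical environment in which both things happen. From now on consider only arcs with $\theta>0$. Each is connected and has a connected child, so each is a gate.

Take the class of type $C$ at $o$, and normalize its invariant measure so that $\Phi(o)=1$. By balance, its forward type in generation $i$ is $\tau^iC$. Lemma \ref{flux} now gives $\Phi(f)\geq\delta^{|f|}$.

\medskip\noindent\textit{The contradiction.} Choose a move $u_f$ of the class on each arc $f$. Let $G$ be a finite subset of the class containing $u_o$. Let $\varphi(u)$ be the probability, from the move $u$, of reaching $u_o$ before leaving $G$. Thus $\varphi(u_o)=1$, $\varphi=0$ outside $G$, and $\varphi=\Pi\varphi$ on $G-\{u_o\}$. By the invariance of $\pi$,
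\begin{align*}
\mathcal E&:=\tfrac12\sum_{u,v}\pi(u)\Pi(u,v)(\varphi(u)-\varphi(v))^2=\sum_u\pi(u)\varphi(u)(\varphi-\Pi\varphi)(u)\\
&\phantom{:}=\pi(u_o)\Pr\nolimits_{u_o}(\text{leave }G\text{ before returning to }u_o).
\end{align*}
The class is recurrent, so $\mathcal E\rightarrow0$ as $G$ increases to the whole class.

By openness and the Gate Lemma, $u_{f^-}$ leads to $u_f$ by a walk of at most $L'=L+4|S|\ell$ steps, which we may take to repeat no move. By invariance and Lemma \ref{flux}, each transition $(u,v)$ on this walk satisfies
\[
\pi(u)\Pi(u,v)\geq\varepsilon^{L'}\pi(u_{f^-})\geq\varepsilon^{L'}\delta^{|f|}.
\]
A given transition lies on boundedly many of these walks, since $f$ must be within distance $L'$ of it. The Cauchy--Schwarz inequality along each walk therefore gives
\[
\sum_{f\neq o}\delta^{|f|}\left(\varphi(u_{f^-})-\varphi(u_f)\right)^2\leq c_4\mathcal E,
\]
with $c_4$ independent of $G$. Finally, since $\varphi$ has finite support, (\ref{flow}) and the Cauchy--Schwarz inequality give
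\[
\tfrac12\leq\theta(o)=\sum_{f\neq o}\theta(f)\left(\varphi(u_{f^-})-\varphi(u_f)\right)\leq\sqrt{c_3c_4\mathcal E}.
\]
This contradicts $\mathcal E\rightarrow0$.
\end{proof}

\section{Time to Get Home}

A notable feature of Alpern's theorem is that one rule is best for all arc lengths. We keep this feature by comparing searchers one arc at a time.

\begin{theorem}[Finite Memory Theorem]\label{main}
Let $n\geq3$ and $0<p<1$, and let $A$ be a sure finite-memory searcher on $Q_n$. There are $c>0$ and $K$, depending only on $A,n,p$, with the following property. Let $I$ and $H$ be more than $K$ arcs apart, and let $H'$ be the node between them at distance $K$ from $H$. Then
\[
N_A(I,H;f)\geq c\,N_{\bar A}(I,H';f)\quad\text{for every arc }f.
\]
Consequently $T_A(I,H)\geq c\,T_{\bar A}(I,H')$ for every choice of arc lengths.
\end{theorem}

\begin{proof}
Take $K=r_0+\ell+2$. By Theorem \ref{sure} we have $\kappa\leq1$, so Lemma \ref{root} applies. Arcs of the path are traversed at least once by $A$, and a search for $H'$ uses no arc beyond $H'$. It is therefore enough to prove that
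\begin{equation}
N_A(I,H;f)\geq c_5B^j\label{lower}
\end{equation}
for every arc $f$ of level $j\geq1$ attached at a node $z$ at distance at least $K$ from $H$.

\medskip\noindent\textit{Taking a wrong turn.} For $1\leq i\leq\min(j,K)$, let $e$ be the $i$th arc from $z$ toward $f$, and $e'$ the $i$th arc from $z$ toward $H$. The block $[e,e']$ has length $2i-1$ and contains $I$. It has a reflection that exchanges two branches at $z$ and fixes $I$. So under $\nu$ the searcher first leaves the block at $e$ with probability $1/2$. If $i>\ell$, the event that she does so and that the block is capped has $\nu$-probability $c_0/2$.

The true law of this block is $\mu_{e'}$. Its density (\ref{density}) is bounded below, because $i\leq K$. So both events have true probability at least a constant $c_6$. For $j\leq K$ we take $i=j$, and (\ref{lower}) follows.

\medskip\noindent\textit{Going deeper.} For $j>K$, choose $i\in\{\ell+1,\ell+2\}$ so that $r=j-i$ is one of $r_0,r_0+2,\dots$. Condition on a capped environment of $[e,e']$, and on a first exit at $e$ in state $s$. Then $s\in S_1$. Let $C=C(s)$ be as in the Gate Lemma. The block $[e,f]$ has length $r$ and has not been visited, so it still has law $\mu_e$. Independently of it, $f$ is capped in the outward direction with a fixed probability $c_7>0$.

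Suppose that this cap is present and that $[e,f]$ is balanced, so that $e$ and $f$ are gates. By the Gate Lemma, with probability at least $\delta$ she comes to enter $[e,f]$ in a state of $C$ attaining $a_C(e,f)$, without leaving the caps of $e$. These caps do not contain $H$. She then crosses $f$ with probability at least $a_C(e,f)$.

After each outward crossing of $f$ she almost surely comes back, and by balance she does so in a state of $C$. She then next leaves the block at $e$ with probability at most $a_C(f,e)$, and otherwise crosses $f$ again. So, having crossed $f$ once, she crosses it at least $1/a_C(f,e)$ times on average before reaching $H$. Multiplying these bounds and using (\ref{mean}),
\[
N_A(I,H;f)\geq c_6c_7\delta\min_{C\in\mathcal T}E_{\mu_e}[R_C;\ \text{balanced}]\geq c_6c_7\delta c_1B^r .
\]
As $B^r\geq B^j$, this proves (\ref{lower}). The statement about times follows from (\ref{time}).
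\end{proof}

The example of Section 3.2 shows that $H'$ cannot be replaced by $H$. We now return to finite trees.

\begin{corollary}\label{finite}
Let $n\geq3$ and $0<p<1$. If $p>p_n$, then $V_{\bar A}(D)\leq D(1+\kappa)/(1-\kappa)$ for all $D$. If $p\leq p_n$, then every finite-memory searcher has $V_A(D)=\infty$ for all sufficiently large $D$.
\end{corollary}

\begin{proof}
The first claim is in Lemma \ref{root}. Let $p\leq p_n$ and give $Q_n$ unit arcs. We claim that $T_A(I,H)=\infty$ at all large distances $D$. If $A$ is not sure, this is immediate. If she is sure, then $\kappa=1$ by Theorem \ref{sure}. There are $(n-1)^j$ arcs of level $j$ attached at $I$, so (\ref{lower}) gives $T_A(I,H)\geq c_5\sum_{j\geq1}\kappa^j=\infty$.

Let $\sigma$ be the random duration of this search. On the ball of radius $t\geq D$ about $I$, which is a finite tree, her first $t$ steps have the same law as on $Q_n$. Hence $V_A(D)\geq E\min(\sigma,t)$, which tends to infinity with $t$.
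\end{proof}

For example $p_3=8/9$. At the reliability $p=3/4$ used in Alpern's examples, no finite memory gives a bound on expected time in terms of distance alone, even on binary trees.

\section{Marking the Nodes}

In the maze search of Gal and Anderson (1990), the searcher may leave marks at the nodes. We allow one mark per node. She flags her start, and on first reaching any other node she marks the arc by which she came. On a tree this is always the arc toward $I$.

A \textit{marking rule} has no memory states. It chooses among the ports with positive probabilities that depend only on the degree and on the ports of the pointer and the mark (there is no marked port at the start). A \textit{tilted rule}, with tilts $\alpha_k>0$, is the marking rule which at degree $k$ gives arc $j$ the weight $\sqrt{P_j(d)}$, multiplied by $\alpha_k$ if $j$ is marked. Put $\rho=\sqrt{n-1}\,B$.

\begin{theorem}\label{marks}
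Let $n\geq3$ and $0<p<1$.
\begin{enumerate}
\item For every marking rule there is a tilted rule whose expected time is no larger on any finite tree, for any $I$, $H$ and arc lengths. If the given rule ignores the marks, all tilts may be taken to be $1$.
\item If $\rho<1$, the tilts $\alpha_k=\sqrt{k-1}$ give $V(D)\leq2D\sqrt{n-1}/(1-\rho)^2$.
\item If $\rho\geq1$, every searcher, even with unlimited memory and marks, has $V(D)\geq cD^{3/2}$, where $c>0$ depends only on $n$ and $p$.
\end{enumerate}
\end{theorem}

The case of part 1 without marks contains Alpern's theorem for trees. Parts 2 and 3 make exact the threshold of order $1/\sqrt n$ of Boczkowski et al (2021), who obtained time $O(D\sqrt n)$ by an algorithm that records what it has explored.

\medskip
\begin{proof}
The positions of the marks are not random, so Lemma \ref{count} applies to marking rules on finite trees.

1. At a node of degree $k\geq2$, let $m(j,j')$ be the mean of $w(j')/w(j)$ over ports and pointer when $j$ is the correct arc. By the Cauchy--Schwarz inequality,
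\[
m(j,j')\,m(j',j)\geq B_k^2\qquad(j\neq j').
\]
Since the ports are random, $m(j,j')$ depends only on $k$, on whether the node is the start, and on which of $j,j'$ is marked. If neither is marked, or if marks are ignored, the two factors are equal and so are at least $B_k$. In the remaining case define $\alpha_k$ by $m(j,j')=\alpha_kB_k$ for marked $j'$. Then $m(j',j)\geq B_k/\alpha_k$. The tilted rule attains all these bounds at once, and the solution of (\ref{rec}) is monotone in the coefficients $m_v(j)$.

2. The number $\sqrt{k-1}\,B_k=2\sqrt{p(1-p)}+(1-p)(k-2)/\sqrt{k-1}$ increases with $k$, so it is at most $\rho$. At a node of the path other than $I$, the preceding arc is marked and has coefficient $\alpha_kB_k\leq\rho$. Hence $x\leq1/(1-\rho)$ on the path. The coefficients of the side arcs at any node of the path sum to at most $\kappa=\rho\sqrt{n-1}$. Off the path the homeward arc is marked, and the coefficients of the other arcs sum to $(k-1)B_k/\alpha_k\leq\rho$. Therefore
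\[
T\leq2\sum_fx(f)\leq\frac{2D}{1-\rho}\left(1+\frac{\rho\sqrt{n-1}}{1-\rho}\right)\leq\frac{2D\sqrt{n-1}}{(1-\rho)^2}.
\]

3. Take the ball of radius $D$ about $I$ in $Q_n$, and let $H$ be a uniformly random leaf. We may assume that the searcher finds $H$ almost surely. Let $e,f$ be distinct arcs in the $j$th layer from $I$, with $2i-1$ nodes on the path between them. Which of them she crosses first depends only on her own choices and on the environment between them. That environment has law $\mu_e$ when $H$ is beyond $e$, and $\mu_f$ when $H$ is beyond $f$. Formula (\ref{density}) holds here too, and gives
\[
\mu_e(f\text{ first})+\mu_f(e\text{ first})\geq B^{2i-1}\nu(\Lambda=0)\geq c'B^{2i}/\sqrt i .
\]
The last step is the local limit theorem: under $\nu$, $\Lambda$ is a multiple of a symmetric random walk with $2i-1$ steps, in which each of the steps $-1,0,1$ has positive probability.

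For each $e$ and each $i\leq j$ there are at least $(n-2)(n-1)^{i-1}$ such arcs $f$. Average over $H$ and add up the wrong arcs crossed in all layers. The expected time is at least a constant multiple of
\[
\sum_{j=1}^D\sum_{i=1}^j\frac{\rho^{2i}}{\sqrt i}\geq\sum_{j=1}^D\sqrt j\geq\tfrac23D^{3/2}.
\]
Some leaf $H$ does at least as badly as the average.
\end{proof}

Table 1 gives, for $p>1/n$, the reliability that must be exceeded for a linear guarantee. The rows come from Corollary \ref{finite} and Theorem \ref{marks}.
\begin{gather*}
\begin{tabular}{|l|c|c|c|c|}\hline
maximum degree $n$ & 3 & 4 & 5 & 10\\\hline
no memory, or any finite memory & 0.889 & 0.933 & 0.952 & 0.980\\\hline
one mark per node, or unlimited memory & 0.772 & 0.811 & 0.832 & 0.874\\\hline
\end{tabular}\\
\text{Table 1. Critical reliabilities for linear expected time.}
\end{gather*}

\section{Conclusion}

On the infinite regular tree of degree at least three, Alpern's trust probability withstands competition from every finite memory. It is certain to get home whenever any such searcher is, and for all arc lengths it loses only a constant factor and a bounded look-ahead. A record of the direction back to the start does lower the reliability needed for linear time, and one mark per node lowers it as far as is possible.

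Some questions remain. The constants of Theorem \ref{main} come from a maximality argument, and we have no estimate of them in terms of the number of states. Likewise Corollary \ref{finite} gives no rate at which the time must grow with the size of the tree. Finally, our results cover a trust that varies periodically with the number of steps taken, but not the general time-dependent trust suggested by Alpern and Broom (2026).

\end{document}
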